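\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small Pseudo-Disturbances Make\\ Nonstochastic Reinforcement Learning Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online adaptation of a trained reinforcement learning agent to dynamics and costs that an adversary changes over time. Ghai et al.\ proposed a model-free method for this task, built on temporal-difference signals called pseudo-disturbances, and bounded its regret for linear dynamics. We prove regret bounds for unknown nonlinear dynamics on an arbitrary state space.

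Suppose that the transitions are noisy and that the agent's critic has a nondegenerate greedy action. We show that when the mean pseudo-disturbance is below an explicit threshold, the expected cost is strongly convex on a ball of feedback policies around the agent. Every other policy can be truncated into this ball at almost no loss. Adaptation then reduces to online regression.

The resulting algorithm is model-free and uses bandit feedback. Its regret against any finite policy class $\Pi$ is $\widetilde O(\sqrt{T\log|\Pi|})$, even though the dynamics may be perturbed in every episode. The bound has no dependence on the state space and needs no realizability assumption. The algorithm runs in polynomial time for linear classes inside the ball, and it extends to a single trajectory without resets. The rate is optimal, and for well-conditioned critics so is the threshold, up to logarithmic factors.
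\end{abstract}

\section{Introduction}

An agent trained in one environment is usually deployed in a slightly different one, and the difference need not be random or constant. For linear systems, online nonstochastic control handles this by competing with the best policy in hindsight under adversarial disturbances \cite{gpc}. Its guarantees rest on a parametrization in which the cost is convex.

Ghai, Gupta, Xia, Singh and Hazan \cite{ghai} brought this approach to model-free reinforcement learning (RL). They replace the unobserved disturbance by a \emph{pseudo-disturbance}, such as a temporal-difference error, and learn a correction on top of a black-box agent. Their algorithm, MF-GPC, helps on nonlinear benchmarks, but their regret theorem covers only linear dynamics. Beyond that case there are two obstacles. The cost is no longer convex in the policy, and a learner without a model cannot tell which states another policy would have visited. In the worst case, adversarial transitions force regret exponential in the episode length \cite{tian}.

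We show that a good base agent removes both obstacles. The size of the pseudo-disturbance measures how good the agent must be, and we determine the admissible size up to a logarithmic factor and a condition number.

\subsection{Our Contributions}

Let $\eps$ be the size of the mean pseudo-disturbance over an episode, $\alpha$ the curvature of the critic in the action, and $1/L$ the scale below which noise hides a change of action. Our results are governed by the ratio
\[
\Lambda=L^2\eps/\alpha .
\]
\begin{itemize}
\item For $\Lambda\le1/24$, the expected cost is \textbf{strongly convex in the policy} on a ball around the base agent (Lemma~\ref{lem:convex}). The ball contains discontinuous and history-dependent policies, and the dynamics need no regularity in the state.
\item We give a \textbf{model-free reduction to online regression} (Algorithm~\ref{alg}). For a well-conditioned critic and $\Lambda\le c/\log T$, it has regret $\widetilde O(\sqrt{T\log N})$ against \textbf{any class of $N$ policies}, with \textbf{no dependence on the state space} (Theorem~\ref{thm:main}).
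\item For linear classes inside the ball, the algorithm runs in \textbf{polynomial time} and only needs $\Lambda\le1/24$. With gradient descent as the regressor it is an episodic form of the MF-GPC update, which therefore has regret $O(T^{2/3})$ on these nonlinear systems.
\item We prove $\widetilde O(\sqrt{T\log N})$ regret on a \textbf{single trajectory without resets}, for persistent disturbances of a size independent of $T$ (Theorem~\ref{thm:informal}).
\item We prove \textbf{lower bounds} (Theorem~\ref{thm:lower}). The rate cannot be improved, and linear regret is unavoidable at $\Lambda=1$.
\end{itemize}

\subsection{Pseudo-Disturbances as a Certificate of Convexity}

Let $Q$ and $V$ be the value functions of the base agent. The pseudo-disturbance at step $h$ is $\hat w_h=c_h+V_{h+1}(x_{h+1})-Q_h(x_h,u_h)$, and the advantage is $A_h=Q_h-V_h$. In any environment,
\begin{equation}\label{eq:telescope}
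\sum_h c_h=V_1(x_1)+\sum_h\big(A_h+\hat w_h\big).
\end{equation}
Move the policy in a direction $\Delta$. The actions change, which contributes curvature $\alpha\,\E\|\Delta\|^2$ through the advantage. The law of the trajectory also changes, and this is the source of nonconvexity.

Noise makes the second effect quadratic in $\Delta$ as well, in the same norm. Its coefficient is controlled by the last sum in \eqref{eq:telescope} and its gradient, rather than by the cost. Near the base policy that sum is small whenever the pseudo-disturbance is small, so the curvature wins. Far from the base policy, the advantage outweighs what the disturbance can offer.

\subsection{Related Work}

\paragraph{Model-free reinforcement learning.}
Global guarantees for policy optimization usually require an expressive policy class and a bound on distribution mismatch \cite{kl,aklm,br}, or they assume gradient dominance \cite{skm}. Without such conditions, competing with a policy class can take exponentially many episodes \cite{jia}. Lemma~\ref{lem:convex} proves convexity for every class in the ball. Its closest antecedent is the work of Dvijotham, Fazel and Todorov \cite{dft}. They show that Gaussian control noise and a quadratic control cost make a sufficiently \emph{risk-averse} objective convex for nonlinear dynamics. A related balance of noise and control cost underlies linearly solvable control \cite{todorov}. We treat the ordinary expected cost under unknown noise, and we compete with policies outside the convex region. Identity \eqref{eq:telescope} is potential-based shaping \cite{ng}.

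\paragraph{Adversarial and corruption-robust reinforcement learning.}
With fixed transitions and adversarial costs, model-free $\sqrt T$ regret is known for tabular and linear MDPs \cite{levy}. Adversarial transitions are hard both computationally \cite{abbasi} and statistically \cite{tian}; see \cite{slm,wang} for recent tabular results. Corruption-robust methods \cite{wdz,jin,ye} pay at least linearly for the total perturbation of the transitions, so their bounds are linear in $T$ when the perturbation persists. They also need a finite state space or a realizable function class.

\paragraph{Online nonstochastic control.}
Regret bounds for linear dynamics include \cite{gpc,ssh,ck,sunlu,xu}. Adversarial disturbances combined with noise appear in \cite{ssh,ck}, and Foster and Simchowitz \cite{fs} use advantages to expose curvature in the linear-quadratic case. For nonlinear systems, Lin et al.\ \cite{gaps} use derivatives of the dynamics and obtain local regret unless convexity is assumed. Switching among $N$ controllers gives regret polynomial in $N$ \cite{switch}. Our gradient estimator is the action-space estimator of \cite{ghai}, which builds on \cite{fkm}.

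\subsection{Paper Outline}

Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:structure} the structural lemmas. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:lower} the lower bounds. Appendix~\ref{app:notation} collects notation. Appendices~\ref{app:structure}--\ref{app:lower} contain the proofs.

\section{Setting and Preliminaries}\label{sec:setting}

There are $T\ge2$ episodes of $H$ steps. States lie in a standard Borel space and actions in a subset of $\R^{d_u}$. All functions are measurable. An oblivious adversary chooses, for each episode $t$, the law of the initial state and the law of the cost and next state given $(h,x,u)$. The learner sees only the states it visits and the costs it incurs.

The base agent consists of a policy $\pi_h$ and a critic $Q_h$. We assume that $V_h(x)=Q_h(x,\pi_h(x))$ is bounded, and set $V_{H+1}=0$. The critic need not be exact for any environment. We write each action as $u=\pi_h(x)+a$ and use the \emph{correction} $a$ as the argument of all functions. Thus the transition kernel is $P_{t,h}(\cdot|x,a)$, and
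\[
A_h(x,a)=Q_h(x,\pi_h(x)+a)-V_h(x).
\]
Derivatives are taken in $a$. We assume that every correction in $\B=\{a:\|a\|\le1/L\}$ is available at every state.

\begin{assumption}[Nondegenerate critic]\label{a:critic}
On $\B$, the function $A_h(x,\cdot)$ is $C^2$, with $\nabla A_h(x,0)=0$ and $\alpha I\preceq\nabla^2A_h\preceq\beta I$, where $\alpha>0$. Outside $\B$, it is at least $\alpha/(2L^2)$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
For $a\in\B$, the law $P_{t,h}(\cdot|x,a)$ has a positive density $p=p_{t,h}(\cdot|x,a)$ with respect to $P_{t,h}(\cdot|x,0)$. The density is $C^2$ in $a$, and for each $x$ its derivatives are dominated by an integrable function. For every unit vector $e$, under $P_{t,h}(\cdot|x,a)$,
\[
\E\,(\partial_ep/p)^2\le L^2,\qquad \E\,|\partial_e^2p/p|\le L^2 .
\]
\end{assumption}

\begin{definition}
A function $f(x,a)$ has \emph{size} at most $\eta$ if $|f|\le\eta$ everywhere and, on $\B$, it is $C^2$ with $\|\nabla f\|\le L\eta$ and $\|\nabla^2f\|\le L^2\eta$. The environment has \emph{disturbance level} $\eps$ if, for some constants $\lambda_{t,h}$, the functions
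\[
w_{t,h}(x,a)=\E[\hat w_{t,h}\mid x_h=x,\,a_h=a]-\lambda_{t,h}
\]
have sizes whose sum over $h$ is at most $\eps$ in every episode.
\end{definition}

Only the conditional mean of the pseudo-disturbance has to be small. Differentiating under the integral in Assumption~\ref{a:noise} shows that
\begin{equation}\label{eq:size}
(x,a)\mapsto\textstyle\int\varphi\,dP_{t,h}(\cdot|x,a)\quad\text{has size at most }\sup|\varphi| .
\end{equation}
We set
\[
\kappa=\frac\beta\alpha,\qquad \Lambda=\frac{L^2\eps}{\alpha},\qquad R=\frac1{10\kappa L},\qquad r=\frac R2,\qquad d=Hd_u .
\]

\begin{assumption}[Bounded feedback]\label{a:bound}
There is $B\ge\alpha R^2$ such that $|\sum_hc_h-V_1(x_1)|\le B$ in every episode whose corrections satisfy $\sum_h\|a_h\|^2\le R^2$.
\end{assumption}

The learner knows $\alpha,\beta,L,B$ and $T$, but not $\eps$.

A \emph{policy} $v$ is a sequence of maps $v_h(x_1,\dots,x_h)$ giving the corrections. This includes deterministic policies that use their own earlier actions, since those are functions of earlier states. In particular, it includes the vector-value and simulator-based policies of \cite{ghai}. For a state path $\omega$, we stack the corrections into $v(\omega)\in\R^d$. Let $J_t(v)$ be the expected cost of $v$ in episode $t$, and let $\E_v$ denote expectation under $v$. For a class $\Pi$,
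\[
\Reg(\Pi)=\E[\text{total cost of the learner}]-\inf_{v\in\Pi}\sum_{t=1}^TJ_t(v).
\]
Each comparator is evaluated on the states that it would itself visit.

\section{Pseudo-Disturbances and the Geometry of Policies}\label{sec:structure}

\subsection{Two Classes of Systems}

The first class is the nonlinear model of \cite{ghai} with process noise added. The second allows arbitrary dynamics.

\begin{lemma}\label{lem:examples}
Let $\zeta$ denote standard Gaussian noise.
\begin{enumerate}
\item Let $x_{h+1}=f(x_h,u_h)+\mathbf w_{t,h}+\sigma\zeta_h$ in $\R^{d_x}$, where $f$ is $C^2$ in $u$ with $\|\partial_ef\|\le F_1$ and $\|\partial_e^2f\|\le F_2$. Then Assumption~\ref{a:noise} holds whenever $L^2\ge F_1^2/\sigma^2+F_2/\sigma$. Suppose also that the costs are fixed, $Q$ is the value function of $\pi$ for $\mathbf w=0$, and $V$ is $G$-Lipschitz. Then we may take $\eps=G\max_t\sum_h\|\mathbf w_{t,h}\|$.
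\item Let the plant receive $u_h+\sigma\zeta_h$ and then follow an arbitrary kernel. Regard the received action as part of the next state, whether or not the learner uses it. Then Assumption~\ref{a:noise} holds whenever $L\ge1/\sigma$.
\end{enumerate}
\end{lemma}

None of these constants involves $d_x$.

\subsection{Convexity near the Base Policy}

Let $\V_R$ be the set of policies with $\|v(\omega)\|\le R$ on every path, and define $\V_r$ in the same way. Write $DJ_t(v)[\Delta]$ for the directional derivative of $J_t$.

\begin{lemma}\label{lem:convex}
Under Assumptions~\ref{a:critic} and \ref{a:noise}, if $\Lambda\le1/24$, then for all $t$ and all $v,v'\in\V_R$,
\[
J_t(v')\ \ge\ J_t(v)+DJ_t(v)[v'-v]+\frac\alpha5\,\E_v\|v'(\omega)-v(\omega)\|^2 .
\]
\end{lemma}

Every term on the right is an expectation along the trajectories of $v$. This is why the learner does not need to know where $v'$ would have gone. In a fixed environment, the lemma implies that a stationary point over any convex subclass of $\V_R$ is optimal in that subclass.

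\subsection{Truncation of Distant Policies}

For $b\ge0$, let $v^b$ agree with $v$ before the first step $h$ at which $\sum_{j\le h}\|v_j\|^2>b$, and make no correction from that step on. Let $K=\lceil\log_2T\rceil$.

\begin{lemma}\label{lem:trunc}
Under Assumption~\ref{a:critic}, for every policy $v$ there is a level $b\in\{jr^2/K:0\le j\le K\}$ such that $v^b\in\V_r$ and
\[
\sum_t\big(J_t(v^b)-J_t(v)\big)\le2\eps+4\eps T\,2^{-1/(6400\kappa^2\Lambda)} .
\]
\end{lemma}

Truncation at a given level can hurt, because it may stop a policy just before it collects a gain. The proof shows that if every level hurts, then the probability of reaching a level decays geometrically.

\section{Meta Algorithm and Main Theorem}\label{sec:alg}

The algorithm takes an online regression method whose predictions lie in $\V_r$. It estimates no model, and it uses the critic only through the baseline $V_1$.

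\begin{algorithm}[h]
\caption{Residual policy regression}\label{alg}
\begin{algorithmic}[1]
\STATE Input: base agent, online regressor, exploration radius $\delta\le r$.
\FOR{$t=1,\dots,T$}
\STATE Receive $v_t\in\V_r$ from the regressor. Draw $n_t$ uniformly from the unit sphere of $\R^d$.
\STATE At each step $h$, play $u_h=\pi_h(x_h)+v_{t,h}(x_{1:h})+\delta n_{t,h}$.
\STATE Record the path $\omega_t$ and $Y_t=\sum_hc_h-V_1(x_1)=\sum_h(A_h+\hat w_h)$.
\STATE Set $\hat g_t=\frac d\delta Y_tn_t$ and $y_t=v_t(\omega_t)-\frac5\alpha\hat g_t$.
\STATE Give the regressor the loss $v\mapsto\|v(\omega_t)-y_t\|^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{linear class} consists of the policies $v(\omega)=\Phi(\omega)\theta$ with $\theta$ in the unit ball of $\R^k$. Here $\|\Phi(\omega)\|_{\rm op}\le r$, and the rows of $\Phi$ for step $h$ are arbitrary functions of $x_{1:h}$. The features could be learned state representations, or past pseudo-disturbances evaluated at the base action.

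\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:critic}--\ref{a:bound} hold and let $\Lambda\le1/24$. For suitable $\delta$, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item Let $\Pi$ be any class of $N$ policies. With exponential weights over their truncations,
\[
\Reg(\Pi)\le16\,Hd_uB\sqrt{\kappa T\ln(N(K+1))}+2\eps+4\eps T\,2^{-1/(6400\kappa^2\Lambda)} .
\]
The last term is at most $4\eps$ if $\Lambda\le1/(6400\kappa^2\log_2T)$. The last two terms can be dropped if $\Pi\subseteq\V_r$.
\item Let $\Pi$ be a linear class. With the online Newton step,
\[
\Reg(\Pi)=O\big(Hd_uB\sqrt{\kappa kT\log T}\big).
\]
With online gradient descent, $\Reg(\Pi)=O\big(\beta^{1/3}(rHd_uBT)^{2/3}\big)$, independently of $k$. Both run in polynomial time, given the features.
\end{enumerate}
\end{theorem}

The base policy alone can have regret $\Omega(\Lambda\eps T)$; see Appendix~\ref{app:lower}. By contrast, the last term in part~1 vanishes faster than any power of the disturbance. Part~1 is a statistical result, with running time linear in $N$.

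Resets can be replaced by mixing of the base policy.

\begin{theorem}[Informal; see Theorem~\ref{thm:single}]\label{thm:informal}
Consider one trajectory of $T$ steps on which the base policy mixes in time $\tau$. Suppose that each pseudo-disturbance has size at most $c\alpha/(\kappa L^2\tau^2)$, for an absolute constant $c$. Then a model-free algorithm has regret $\widetilde O(d_uB\sqrt{\kappa\tau^3T\log N})$ against any $N$ state-feedback policies.
\end{theorem}

\subsection{Derivation of the Update}

Fix a comparator $v^*\in\V_r$ and let $\Delta=v^*-v_t$. The quantity $\ip{\hat g_t}{\Delta(\omega_t)}$ is an unbiased estimate of a smoothed derivative of $J_t$ in the direction $\Delta$. This holds although $\omega_t$ depends on the exploration noise. Lemma~\ref{lem:convex} then bounds the regret of episode $t$, up to $O(\beta\delta^2)$, by the expectation of
\begin{equation}\label{eq:square}
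-\ip{\hat g_t}{\Delta(\omega_t)}-\frac\alpha{10}\|\Delta(\omega_t)\|^2
=\frac\alpha{10}\Big(\|v_t(\omega_t)-y_t\|^2-\|v^*(\omega_t)-y_t\|^2\Big).
\end{equation}
The targets have norm $O(1/\delta)$, so the regression regret is $O(\delta^{-2}\log N)$. Balancing it against $\delta^2T$ gives $\sqrt{T\log N}$.

\section{Lower Bounds}\label{sec:lower}

We normalize $\alpha=\beta=L=1$, so that $\Lambda=\eps$. Rescaling costs and actions gives any other values of $\alpha=\beta$ and $L$.

\begin{theorem}\label{thm:lower}
In each case below there are a base agent and a class of $N$ policies, with $d_u=1$, for which every algorithm has the stated regret in some environment satisfying Assumptions~\ref{a:critic}--\ref{a:bound}.
\begin{enumerate}
\item For $N=2^k$ with $1\le k\le T$, the regret is $\Omega(\sqrt{T\log N})$, with $H=1$, $B=2$ and $\Lambda\le(k/T)^{1/4}$.
\item For $\Lambda=1$, the regret is at least $T/4$, with $H=B=1$ and $N=4T$.
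\item With $\Lambda,H,B$ and $\log N$ all $O(\log T)$, the regret is at least $T$. Here the environment is fixed, the critic is globally quadratic in the action, and actions affect the state only through Gaussian noise as in Lemma~\ref{lem:examples}.
\end{enumerate}
\end{theorem}

For bounded $\kappa$, the threshold for $\widetilde O(\sqrt{T\log N})$ regret therefore lies between $\Lambda=c/\log T$ and $\Lambda=1$. Part~3 shows that global regularity in the action can raise it by at most another logarithmic factor.

\section{Conclusion}

A nondegenerate critic with small pseudo-disturbances makes adaptation to adversarial nonlinear dynamics an online regression problem. The guarantees need noise and a small disturbance level, neither of which is required by the linear theory of \cite{ghai}. Theorem~\ref{thm:lower} shows that a bound on $\Lambda$ is necessary in our generality. We have not determined the best dependence on $\kappa$, $H$ and $\tau$, or whether the exponentially small term in Theorem~\ref{thm:main} can be removed.

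\appendix

\section{Notation}\label{app:notation}

\begin{tabular}{l|l}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\pi,Q,V,A$&base policy, critic, value and advantage\\
$\hat w,\ w$&pseudo-disturbance and its centered conditional mean\\
$\alpha,\beta,\kappa$&curvature bounds of the critic and their ratio\\
$L,\ \eps,\ \Lambda$&noise parameter, disturbance level and $L^2\eps/\alpha$\\
$\V_R,\V_r$&policies whose corrections have norm at most $R$ or $r$ on every path\\
$n,\ z$&uniform vectors on the unit sphere and in the ball of radius $\delta$\\\hline
\end{tabular}

\section{Proofs of the Structural Lemmas}\label{app:structure}

For a path $\omega$ and corrections $a=(a_1,\dots,a_H)$, define
\[
\ell_t(\omega,a)=\sum_h\big(A_h(x_h,a_h)+w_{t,h}(x_h,a_h)\big).
\]
Taking expectations in \eqref{eq:telescope} gives
\begin{equation}\label{eq:shaped}
J_t(v)=C_t+\E_v\,\ell_t(\omega,v(\omega)),
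\end{equation}
where $C_t$ does not depend on $v$. We omit $t$ when the episode is fixed.

\subsection{Proof of Lemma~\ref{lem:examples}}

In the first model,
\[
\frac{\partial_ep}p=\frac{\ip\zeta{\partial_ef}}\sigma,\qquad
\frac{\partial_e^2p}p=\frac{\ip\zeta{\partial_ef}^2-\|\partial_ef\|^2}{\sigma^2}+\frac{\ip\zeta{\partial_e^2f}}\sigma .
\]
The bounds follow because a standard normal $Z$ has $\E|Z|\le1$ and $\E|Z^2-1|=4/\sqrt{2\pi e}<1$. Domination holds because the mean stays in a bounded set as $a$ ranges over $\B$.

By the undisturbed Bellman equation, the mean pseudo-disturbance is the integral of $\varphi(y)=V_{h+1}(y+\mathbf w_{t,h})-V_{h+1}(y)$ against the undisturbed kernel. By \eqref{eq:size}, its size is at most $G\|\mathbf w_{t,h}\|$.

In the second model, $p$ is the Gaussian likelihood ratio of the received action. The same calculation applies with $F_1=1$ and $F_2=0$. \qed

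\subsection{Proof of Lemma~\ref{lem:convex}}

Let $\rho(\omega,a)=\prod_hp_h(x_{h+1}|x_h,a_h)$. Under $v\in\V_R$, the path has density $\rho(\omega,v(\omega))$ with respect to its law under the base policy. Hence
\begin{equation}\label{eq:derivative}
\begin{aligned}
J(v)&=C+\E_{\rm base}\,(\ell\rho)(\omega,v(\omega)),\\
DJ(v)[\Delta]&=\E_{\rm base}\ip{\nabla(\ell\rho)(\omega,v(\omega))}{\Delta(\omega)} .
\end{aligned}
\end{equation}
Along a segment in $\V_R$, the integrand is $C^2$ on each path. The estimates below bound the $L^1$ norms of its first two derivatives uniformly. Fubini's theorem therefore justifies the differentiation and Taylor's formula with integral remainder.

Put $\Delta=v'-v$ and $v_s=v+s\Delta$ for $s\in[0,1]$. Write $\E_s=\E_{v_s}$ and $\phi(s)=\E_s\|\Delta\|^2$. Dots denote derivatives in $s$.

\paragraph{The likelihood.}
Let $\xi_h=\dot p_h/p_h$ and $S=\sum_h\xi_h$. Then
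\[
\dot\rho/\rho=S,\qquad \ddot\rho/\rho=S^2-\sum_h\xi_h^2+\sum_h\ddot p_h/p_h .
\]
Since $\Delta_h$ depends only on $x_{1:h}$, the $\xi_h$ are martingale differences under $\E_s$. Assumption~\ref{a:noise} gives
\begin{equation}\label{eq:score}
\E_sS^2=\sum_h\E_s\xi_h^2\le L^2\phi(s),\qquad \E_s|\ddot\rho/\rho|\le3L^2\phi(s).
\end{equation}

\paragraph{The cost.}
For $\|a\|\le R$,
\begin{equation}\label{eq:ell}
|\ell|\le\eps+\tfrac12\beta R^2,\qquad \|\nabla\ell\|\le\beta R+L\eps,\qquad
(\alpha-L^2\eps)I\preceq\nabla^2\ell\preceq(\beta+L^2\eps)I .
\end{equation}
The second derivative of the objective is
\[
\frac{d^2}{ds^2}J(v_s)=\E_s\Big[\Delta^\top\nabla^2\ell\,\Delta+2\ip{\nabla\ell}\Delta S+\ell\,\ddot\rho/\rho\Big].
\]
By \eqref{eq:score}, \eqref{eq:ell} and Cauchy--Schwarz, it lies between $(\alpha-\gamma)\phi(s)$ and $(\beta+\gamma)\phi(s)$, where
\[
\gamma=L^2\eps+2L(\beta R+L\eps)+3L^2\big(\eps+\tfrac12\beta R^2\big)
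\le\alpha\Big(\frac6{24}+\frac15+\frac3{200}\Big)<\frac\alpha2 .
\]
Thus
\begin{equation}\label{eq:hess}
\frac\alpha2\,\phi(s)\le\frac{d^2}{ds^2}J(v_s)\le\frac{3\beta}2\,\phi(s).
\end{equation}

\paragraph{Changing the measure.}
For any function $\psi$ of the path with $|\psi|\le M$,
\begin{equation}\label{eq:moment}
\Big|\frac d{ds}\E_s\psi^2\Big|=|\E_s\psi^2S|\le ML\sqrt{\E_s\psi^2}\sqrt{\phi(s)} .
\end{equation}
Take $\psi=\|\Delta\|$ and $M=2R$. Then $|\dot\phi|\le2LR\phi\le\phi/5$, so $\phi(s)\ge e^{-1/5}\phi(0)\ge\frac45\phi(0)$. By \eqref{eq:hess}, the Taylor remainder is at least $\frac12\cdot\frac\alpha2\cdot\frac45\phi(0)=\frac\alpha5\phi(0)$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}

For $b\le r^2$ we have $v^b\in\V_r$ by construction. Let $Z=\sum_h\min\{\|v_h\|^2,L^{-2}\}$. Since $b<L^{-2}$, truncation occurs exactly when $Z>b$.

Couple $v$ and $v^b$ until the step of truncation. From that step on, $v^b$ has zero advantage, and its terms $w_{t,h}$ sum to at most $\eps$. The corresponding terms for $v$ sum to at least $-\eps$. Assumption~\ref{a:critic} gives $A_h(x,a)\ge\frac\alpha2\min\{\|a\|^2,L^{-2}\}$, so the remaining advantages of $v$ sum to at least $\frac\alpha2(Z-b)$. By \eqref{eq:shaped},
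\begin{equation}\label{eq:trunc}
J_t(v^b)-J_t(v)\le2\eps\Pr\nolimits_{t,v}(Z>b)-\frac\alpha2\,\E_{t,v}(Z-b)_+ .
\end{equation}

Note that $8\eps/(\alpha r^2)=3200\kappa^2\Lambda$. Set $m=\max\{1,\lceil3200\kappa^2\Lambda K\rceil\}$ and $I=\lfloor K/m\rfloor$. Consider the levels $b_i=imr^2/K$ for $0\le i\le I$, whose spacing is at least $8\eps/\alpha$. Let $q_i=\sum_t\Pr_{t,v}(Z>b_i)$. For $i<I$, summing \eqref{eq:trunc} gives
\[
\sum_t\big(J_t(v^{b_i})-J_t(v)\big)\le2\eps(q_i-2q_{i+1}).
\]
If $q_{i+1}\ge q_i/2$ for some $i<I$, that level loses nothing. Otherwise $q_I\le2^{-I}T$, and level $b_I$ loses at most $2\eps T2^{-I}$ by \eqref{eq:trunc}. If $m=1$, this is at most $2\eps$. If $m\ge2$, then $m\le6400\kappa^2\Lambda K$, so $I\ge1/(6400\kappa^2\Lambda)-1$. \qed

\section{Main Result and the Reduction to Regression}\label{app:main}

Throughout this appendix, Assumptions~\ref{a:critic}--\ref{a:bound} hold and $\Lambda\le1/24$.

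\subsection{Proof of Theorem~\ref{thm:main}}

We use two supporting claims, proved in the next subsection. The first controls the effect of exploration. We identify a vector in $\R^d$ with the constant policy that plays it.

\begin{lemma}\label{lem:smooth}
Let $v\in\V_r$ and $\|z\|,\|z'\|\le\delta\le r$.
\begin{enumerate}
\item $0\le\frac12\big(J(v+z)+J(v-z)\big)-J(v)\le\frac34\beta\delta^2$.
\item If $|\psi|\le R$, then $\E_{v+z'}\psi^2\le2\E_{v+z}\psi^2+\delta^2/50$.
\item The values of $J$ on $\V_R$ differ by at most $16\beta r^2$.
\end{enumerate}
\end{lemma}

The second identifies the mean of the gradient estimate.

\begin{lemma}\label{lem:unbiased}
Condition on the episodes before $t$. For $v^*\in\V_r$, $\Delta=v^*-v_t$ and $z$ uniform in the ball of radius $\delta$,
\[
\E\ip{\hat g_t}{\Delta(\omega_t)}=\E_z\,DJ_t(v_t+z)[\Delta].
\]
\end{lemma}

\paragraph{The reduction.}
Fix $v^*\in\V_r$ and condition on the past. The policies $v_t+z$ and $v^*+z$ lie in $\V_R$. We have
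\begin{align*}
\E_nJ_t(v_t+\delta n)-J_t(v^*)
&\le\E_z\big[J_t(v_t+z)-J_t(v^*+z)\big]+\tfrac32\beta\delta^2\\
&\le\E_z\Big[-DJ_t(v_t+z)[\Delta]-\tfrac\alpha5\E_{v_t+z}\|\Delta\|^2\Big]+\tfrac32\beta\delta^2\\
&\le\E\Big[-\ip{\hat g_t}{\Delta(\omega_t)}-\tfrac\alpha{10}\|\Delta(\omega_t)\|^2\Big]+2\beta\delta^2 .
\end{align*}
The first line uses Lemma~\ref{lem:smooth}.1 and the symmetry of $n$ and $z$. The second is Lemma~\ref{lem:convex}. The third uses Lemma~\ref{lem:unbiased}, and Lemma~\ref{lem:smooth}.2 with $z'=\delta n$. By \eqref{eq:square},
\begin{equation}\label{eq:reduction}
\Reg(\{v^*\})\le\frac\alpha{10}\,\E\sum_t\Big(\|v_t(\omega_t)-y_t\|^2-\|v^*(\omega_t)-y_t\|^2\Big)+2\beta\delta^2T .
\end{equation}
Since $B\ge\alpha r^2$ and $\delta\le r$, every $v\in\V_r$ satisfies
\[
\|v(\omega_t)-y_t\|\le2r+\frac{5dB}{\alpha\delta}\le D:=\frac{7dB}{\alpha\delta}.
\]

Suppose the regressor has regret at most $2D^2\Gamma$ against $v^*$ on every sequence. Choose
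\[
\delta^2=\min\Big\{r^2,\ dB\sqrt{\Gamma/(\alpha\beta T)}\Big\}.
\]
If the second value is the minimum, \eqref{eq:reduction} is at most $12dB\sqrt{\kappa T\Gamma}$. Otherwise Lemma~\ref{lem:smooth}.3 bounds the regret by $16\beta r^2T$. In both cases,
\begin{equation}\label{eq:gamma}
\Reg(\{v^*\})\le16\,dB\sqrt{\kappa T\Gamma}.
\end{equation}

\paragraph{Finite classes.}
Use as experts the $N(K+1)$ truncations in Lemma~\ref{lem:trunc}. Give expert $v$ weight proportional to $\exp(-\sum_{s<t}\|v(\omega_s)-y_s\|^2/(2D^2))$, and let $v_t\in\V_r$ be the weighted average. The function $a\mapsto\exp(-\|a-y\|^2/(2D^2))$ is concave where $\|a-y\|\le D$. Jensen's inequality, followed by telescoping the logarithm of the total weight, gives regression regret at most $2D^2\ln(N(K+1))$. Now \eqref{eq:gamma} and Lemma~\ref{lem:trunc} prove part~1. A policy in $\V_r$ equals its own truncation at level $r^2$, so it incurs no truncation loss.

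\paragraph{Linear classes.}
The losses are $\eta$-exp-concave in $\theta$ with $\eta=1/(2D^2)$. Their gradients have norm at most $G=2rD\le D^2$. On the unit ball, the online Newton step has regret $O((1/\eta+G)k\log T)$ \cite{hak}. Thus \eqref{eq:gamma} applies with $\Gamma=O(k\log T)$.

Online gradient descent has regret $O(G\sqrt T)$ \cite{zink}, so \eqref{eq:reduction} is $O(rdB\sqrt T/\delta+\beta\delta^2T)$. Take $\delta^3=\min\{r^3,rdB/(\beta\sqrt T)\}$, and use Lemma~\ref{lem:smooth}.3 when $\delta=r$. This proves part~2. The gradient at $\theta_t$ is a fixed multiple of $Y_t\Phi(\omega_t)^\top n_t$, which is the form of the MF-GPC update. \qed

\subsection{Proofs of the Supporting Claims}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Part~1 follows from \eqref{eq:hess} in the constant direction $z$, for which $\phi(s)=\|z\|^2$.

For part~2, apply \eqref{eq:moment} in the direction $z'-z$. Along that segment, $\sqrt{\E_s\psi^2}$ changes by at most $\frac12RL\|z'-z\|\le\delta/10$. Squaring gives the claim.

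For part~3, note that $L\eps\le\alpha/(24L)=\frac5{12}\beta R$. By \eqref{eq:score} and \eqref{eq:ell}, along any segment in $\V_R$,
\[
\Big|\frac d{ds}J(v_s)\Big|=\big|\E_s[\ip{\nabla\ell}\Delta+\ell S]\big|
\le2R\big(\beta R+2L\eps+\tfrac12L\beta R^2\big)\le4\beta R^2=16\beta r^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Write $Y=\ell(\omega,v_t(\omega)+\delta n)+\sum_j(\lambda_j+e_j)$, where $e_j=\hat w_j-\E[\hat w_j|x_j,a_j]$.

We first show that the last sum contributes nothing. Fix $h$ and condition on $n$. For $j\ge h$ we have $\E[e_j\Delta_h|n]=0$, because $\Delta_h$ depends only on $x_{1:h}$. The vector $\E[(\sum_j\lambda_j+\sum_{j<h}e_j)\Delta_h\mid n]$ depends only on $n_1,\dots,n_{h-1}$. Its inner product with $n_h$ has mean zero, since negating $n_h$ preserves the uniform law on the sphere. Therefore
\[
\E\ip{\hat g_t}{\Delta(\omega_t)}
=\E_{\rm base}\,\E_n\Big[\frac d\delta\,(\ell\rho)(\omega,v_t(\omega)+\delta n)\,\ip n{\Delta(\omega)}\Big].
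\]
For any $C^1$ function $F$ on the ball, the divergence theorem gives the identity of \cite{fkm},
\begin{equation}\label{eq:fkm}
\E_n\big[\tfrac d\delta F(\delta n)\,n\big]=\E_z\nabla F(z).
\end{equation}
Apply it for each fixed path $\omega$, and use \eqref{eq:derivative}.
\end{proof}

\section{A Single Trajectory without Resets}\label{app:single}

Now $t=1,\dots,T$ indexes the steps of one trajectory. The agent $(\pi,Q,V)$ is time-invariant. The adversary chooses the kernels $P_t$ and the costs in advance, and Assumptions~\ref{a:critic} and \ref{a:noise} hold at each step. Let $w_t$ be the mean pseudo-disturbance minus a constant $\lambda_t$, which absorbs the average cost.

We assume that the base policy mixes in time $\tau$. That is, under this policy, the laws of $x_{t+\tau}$ from any two values of $x_t$ are within total variation distance $1/4$. In this appendix we set
\[
R=\frac1{100\kappa L\tau},\qquad r=\frac R2,\qquad Y_t=c_t+V(x_{t+1})-V(x_t).
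\]
Let $B\ge\beta R^2$ bound $|V|$, and also bound $|Y_t|$ for corrections of norm at most $R$.

\begin{theorem}\label{thm:single}
Suppose that every $w_t$ has size at most $\beta R^2/4=\alpha/(4\cdot10^4\kappa L^2\tau^2)$. For any class $\Pi$ of $N\ge2$ state-feedback policies, there is a model-free algorithm with
\[
\Reg(\Pi)=O\Big(d_uB(\tau\log T)^{3/2}\sqrt{\kappa T\ln N}\Big).
\]
\end{theorem}

Policies that use the last $h$ states are covered by enlarging the state, which replaces $\tau$ by $\tau+h$. The comparators need not mix. Step~4 of the proof uses the delay technique of \cite{neu} and the interleaving of \cite{wo}.

\begin{proof}
Let $\ell_t=A+w_t$, and let $J$ denote the expectation of $\sum_t\ell_t$. By telescoping, regret in $J$ and regret in cost differ by at most $2B$. For corrections of norm at most $R$, the range of $\ell_t$ has length at most $\beta R^2$.

\paragraph{Step 1: action values.}
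Consider any time-varying randomized Markov policy with corrections of norm at most $R$. Each of its kernels is within $LR/2$ of the base kernel in total variation. Hence its $\tau$-step kernels contract total variation by a factor of at most $\frac14+\tau LR\le\frac12$. Its cost-to-go $U_t$ for the costs $\ell$ therefore has range at most $2\tau\beta R^2$.

Let $q_t=\ell_t+P_tU_{t+1}$. By \eqref{eq:size}, $q_t$ is $A$ plus a constant plus a function of size at most $\eta=2\tau\beta R^2$. We have $L\eta=\alpha R/50$ and $L^2\eta\le\alpha/5000$. Consequently,
\begin{equation}\label{eq:q}
\tfrac\alpha2I\preceq\nabla^2q_t\preceq2\beta I\ \text{ on }\B,\qquad
\|\nabla q_t\|\le2\beta R\ \text{ for }\|a\|\le R .
\end{equation}
If another policy $v$ has state laws $\mu^v_t$, then telescoping $U_t$ gives the performance difference identity
\begin{equation}\label{eq:pdl}
J(v)-\E\,U_1(x_1)=\sum_t\E_{x\sim\mu^v_t}\big[q_t(x,v(x))-U_t(x)\big].
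\end{equation}

\paragraph{Step 2: clipping.}
For $v\in\Pi$, let $v^*(x)$ be the projection of $v(x)$ onto the ball of radius $r$. Apply Step~1 to $v^*$. Between radii $r$ and $1/L$, the radial derivative of $q_t$ is at least $\alpha r-L\eta>0$. Outside $\B$, the function $q_t$ exceeds its values at radius $r$, because $\alpha/(2L^2)-\eta\ge\beta r^2/2+\eta$. Every term in \eqref{eq:pdl} is thus nonnegative, so $J(v^*)\le J(v)$. It suffices to compete with the clipped class.

\paragraph{Step 3: an on-policy inequality.}
Fix functions $v_1,\dots,v_T$ with values in the ball of radius $r$, and let $\delta\le r$. Apply Step~1 to the policy that plays $v_t(x)+\delta n$, with a fresh unit vector $n\in\R^{d_u}$ at each step. Let $\bar J$ be its value and $\mu_t$ its state laws. Let $\mu_t^*$ be the state laws of $v^*$. Put
\[
\Delta_t=v^*-v_t,\qquad g_t(x)=\E_z\nabla q_t(x,v_t(x)+z).
\]
By \eqref{eq:q}, averaging $q_t$ over the sphere or ball of radius $\delta$ increases it by an amount in $[0,\beta\delta^2]$. Strong convexity of the ball average and \eqref{eq:pdl} give
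\begin{equation}\label{eq:off}
J(v^*)-\bar J\ge\sum_t\E_{\mu_t^*}\Big[\ip{g_t}{\Delta_t}+\frac\alpha4\|\Delta_t\|^2\Big]-2\beta\delta^2T .
\end{equation}

We now replace $\mu_t^*$ by $\mu_t$. Let $\mathsf h(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ be the Hellinger distance, and define
\[
\mathsf h_t=\mathsf h(\mu_t,\mu_t^*),\quad
a_t^2=\E_{\mu_t^*}\|\Delta_t\|^2,\quad
b_t^2=\E_{\mu_t}\|\Delta_t\|^2,\quad
X^2=\sum_ta_t^2+\delta^2T .
\]
Integrating the Fisher information bound in Assumption~\ref{a:noise} shows that $P_t(\cdot|x,\cdot)$ is $L/2$-Lipschitz on $\B$ in Hellinger distance.

Consider the two hybrids that switch from $v^*$ to the randomized policy at times $s$ and $s+1$. By convexity of $\mathsf h^2$, their laws of $x_{s+1}$ are within distance $\frac L2\sqrt{a_s^2+\delta^2}$. A kernel that contracts total variation by $\frac12$ contracts every $f$-divergence, including $\mathsf h^2$, by $\frac12$ \cite{dlm}. The triangle inequality now gives
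\[
\mathsf h_t\le\frac L2\sum_{s<t}2^{-\frac12\lfloor(t-s-1)/\tau\rfloor}\sqrt{a_s^2+\delta^2}.
\]
The geometric weights sum to at most $4\tau$. By Young's convolution inequality, $(\sum_t\mathsf h_t^2)^{1/2}\le2L\tau X$.

Since $\|\Delta_t\|\le R$, we have $|a_t-b_t|\le R\mathsf h_t$, and so $(\sum_tb_t^2)^{1/2}\le1.02X$. Factor $d\mu_t^*-d\mu_t$ as a difference of squares and apply Cauchy--Schwarz. This gives
\[
\sum_t\big|(\E_{\mu_t^*}-\E_{\mu_t})\ip{g_t}{\Delta_t}\big|
\le2\beta R\sum_t\mathsf h_t(a_t+b_t)\le12\beta RL\tau X^2=0.12\,\alpha X^2 .
\]
Substitute into \eqref{eq:off}. Since $(0.25-0.12)/1.02^2>0.1$,
\begin{equation}\label{eq:on}
\bar J-J(v^*)\le\sum_t\E_{\mu_t}\Big[-\ip{g_t}{\Delta_t}-\frac\alpha{10}\|\Delta_t\|^2\Big]+3\beta\delta^2T .
\end{equation}

\paragraph{Step 4: the algorithm.}
Let $m=\tau\lceil\log_2T\rceil$. Run $3m+1$ copies of exponential weights over the clipped class, in rotation. At step $t$, the active copy supplies $v_t$, and the learner plays the correction $v_t(x_t)+\delta n_t$. That copy later receives the example $(x_t,y_t)$, where
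\[
\hat g_t=\frac{d_u}\delta\,n_t\sum_{s=t}^{\min\{t+m,T\}}Y_s,\qquad y_t=v_t(x_t)-\frac5\alpha\hat g_t .
\]
Let $\mathcal F_s$ be the history up to and including $x_s$, and let it be trivial for $s\le0$. Then $v_t$ is $\mathcal F_{t-2m}$-measurable. Given $\mathcal F_{t-m}$, all policies up to time $t+m$ are therefore fixed.

Inequality \eqref{eq:on} holds for every realization of $(v_t)$. We relate its terms to observed quantities in two ways.

First, $\mu_t$ and the law of $x_t$ given $\mathcal F_{t-m}$ arise by applying the same $m$ kernels to two initial laws. They are within $2^{-m/\tau}\le1/T$ in total variation, and they coincide for $t\le m$.

Second, define $\tilde g_t$ as $g_t$, but using only the costs up to time $t+m$. It is $\mathcal F_{t-m}$-measurable, and \eqref{eq:fkm} gives $\E[\hat g_t|\mathcal F_t]=\tilde g_t(x_t)$. The omitted part of $U_{t+1}$ has range at most $2\tau\beta R^2/T$. By \eqref{eq:size}, $\|g_t-\tilde g_t\|\le\beta R/T$.

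All integrands involved are $O(\beta R^2)$, so these replacements cost $O(\beta R^2)$ in total. Taking expectations in \eqref{eq:on} and using \eqref{eq:square},
\[
\Reg(\{v\})\le\frac\alpha{10}\,\E\sum_t\big(\|v_t(x_t)-y_t\|^2-\|v^*(x_t)-y_t\|^2\big)+3\beta\delta^2T+O(B).
\]
The residuals have norm at most $D=O(d_umB/(\alpha\delta))$, and each copy has regret at most $2D^2\ln N$. The total is
\[
O\Big(\frac{d_u^2m^3B^2\ln N}{\alpha\delta^2}+\beta\delta^2T+B\Big).
\]
Take $\delta^2=\min\{r^2,\ d_uB\sqrt{m^3\ln N/(\alpha\beta T)}\}$. When $\delta=r$, use instead the direct bound $\beta R^2T+2B$, which follows from Step~2 and the range of $\ell_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all three constructions the base policy plays $0$.

\paragraph{Part 1.}
This is the standard argument for quadratic bandits \cite{shamir}, run at $k$ states. Let $n=\lfloor T/k\rfloor$ and $\mu=n^{-1/4}/2$. Actions lie in $[-1,1]$, and $Q=u^2/2$. The initial state cycles through $1,\dots,k$.

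For $\theta\in\{\pm1\}^k$, the cost at state $x$ is $u^2/2+\xi$, where $\xi\in\{\pm1\}$ has mean $-\mu\theta_xu$. Thus $\Lambda=\mu\le(k/T)^{1/4}$. The class consists of the $2^k$ policies $x\mapsto\mu\theta_x$. The regret of an episode is $\frac12(u-\mu\theta_x)^2\ge0$, so we may restrict attention to the first $kn$ episodes. For any value of $\mu$, the base policy has regret $\mu^2T/2=\Lambda\eps T/2$.

Take two sign vectors that differ only at $x$. Let $\mathcal R_\pm$ be the expected regret incurred at $x$ when $\theta_x=\pm1$. Suppose $\mathcal R_+\le n\mu^2$. Then $\E_+\sum u^2\le4\mathcal R_++2n\mu^2\le6n\mu^2$, where the sum is over visits to $x$. Two random signs with means $\pm s$, for $|s|\le\frac12$, have KL divergence at most $3s^2$. The two laws of the interaction therefore have divergence at most $18n\mu^4=9/8$.

Apply the Bretagnolle--Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, to the event that at least half of the actions at $x$ are nonpositive. It gives
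\[
\mathcal R_++\mathcal R_-\ge\frac{n\mu^2}8e^{-9/8}.
\]
This also holds when $\mathcal R_+>n\mu^2$. Averaging over $\theta$ and summing over $x$ gives regret $\Omega(kn\mu^2)=\Omega(\sqrt{kT})$.

\paragraph{Part 2.}
Let $Q=\frac12\min\{u^2,1\}$. The cost is $Q-\mathbf 1\{u=\theta\}$, with $\theta$ uniform on $\{2,\dots,4T+1\}$, so $\Lambda=1$. The class consists of these $4T$ constant actions. The action $\theta$ costs $-1/2$, and every other action has nonnegative cost. Until the learner plays $\theta$, its observations do not depend on $\theta$. It therefore ever plays $\theta$ with probability at most $1/4$, and its regret is at least $T/2-T/8\ge T/4$.

\paragraph{Part 3.}
Let $k=\lceil32\ln(8T)\rceil$ and $H=k+2$. Each of the first $k$ steps appends $u_h+\zeta_h$ to the state, producing $x\in\R^k$. For a hidden $\theta\in\{\pm1\}^k$, step $k+1$ leads to the state
\[
y=k\cdot\mathbf 1\big\{\ip\theta x\ge k/2,\ \|x\|^2\le4k\big\}.
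\]
Every step costs $u^2/2$, and the last step has the additional cost $-y$. Let $Q_h=u^2/2$ for $h\le k+1$, and $Q_{k+2}=u^2/2-y$. This is the optimal critic of the nominal system in which step $k+1$ always leads to $y=0$. The only nonzero pseudo-disturbance is $-y$, at step $k+1$. So we may take $\Lambda=k$ and $B=k+1$.

The class consists of the $2^k$ policies that play a fixed sign vector and then $0$. Under the policy $\theta$ we have $x=\theta+\zeta$. The first condition then fails with probability at most $e^{-k/8}$. Since $\|x\|^2$ has mean $2k$ and variance $6k$, the second fails with probability at most $3/(2k)$. These sum to less than $1/4$, so this policy has expected cost at most $k/2-3k/4=-k/4$.

Draw $\theta$ uniformly, and couple the learner's run with its run in the nominal system until the first nonzero $y$. The nominal states are independent of $\theta$. For any $x$ with $\|x\|^2\le4k$, Hoeffding's inequality gives $\Pr_\theta(\ip\theta x\ge k/2)\le e^{-k/32}$. Hence the learner ever sees a nonzero $y$ with probability at most $Te^{-k/32}\le1/8$. Its expected total cost is at least $-kT/8$, so its regret is at least $kT/8\ge T$. \qed

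\end{document}
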